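# Local Search for Sparse Classifiers: An Approximation Scheme for Gaussian Designs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly local combinatorial search approaches best-subset selection in logistic regression. The search exchanges at most $m$ features at a time and refits the coefficients. We assume Gaussian features whose precision matrix has a graph of treewidth at most $w$. The graph is unknown, and the covariance may be arbitrarily ill-conditioned.

We prove that swaps of size $O(w/\epsilon)$ suffice for the $\ell_0$-penalized problem. With high probability, simultaneously for all label vectors, a local minimum with $s$ features fits the data at least as well as every model with at most $s/(1+\epsilon)$ features, unless its loss is already $O(s\log(np)/(\epsilon^2n))$. The order $w/\epsilon$ is necessary for $w\ge16$ and $\epsilon\le1/20$. On a family of graphs of unbounded treewidth, no fixed swap size guarantees any constant factor.

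For the cardinality constrained problem, swaps of size $O(w/\epsilon^2)$ suffice. For fixed $w$ and $\epsilon$, polynomially many logistic fits therefore produce a classifier with $\lceil(1+\epsilon)k\rceil$ features. Under a $k$-sparse logistic model, its angular error is optimal up to logarithmic factors at every signal strength, including noiseless labels.

**Keywords:** sparse classification, $\ell_0$ regularization, local search, Gaussian graphical models, treewidth

## 1 Introduction

Given features $x_i\in\mathbb R^p$ and labels $y_i\in\{-1,+1\}$, $i=1,\dots,n$, let
$$g(\beta)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_ix_i^\top\beta}\big).$$
Best-subset classification comes in a penalized and a constrained form:
$$\min_\beta\ g(\beta)+\lambda_0\|\beta\|_0,\tag{1}$$
$$\min_\beta\ g(\beta)\quad\text{s.t.}\quad\|\beta\|_0\le k.\tag{2}$$

Dedieu, Hazimeh and Mazumder (2021) attack these problems with coordinate descent, local combinatorial search and mixed integer programming (MIP), and arrange the resulting solutions in a hierarchy. Their local search has a parameter $m$, the number of features that one move may exchange. In experiments with strongly correlated autoregressive features, swaps give a large improvement over $\ell_1$ regularization and coordinate descent. The authors also observe that small $m$ can reach the global minimizer.

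Their theory does not connect the two ends of the hierarchy. Their error bounds concern a global minimizer and require a restricted eigenvalue condition, while local search is only shown to stop at a local minimum. This leaves a basic question: *how large must $m$ be before local search is nearly as good as the MIP?*

The usual analyses lose a factor depending on the condition number of the Hessian. That number is large when features are correlated. In classification it is also large when the fit is good, because the logistic loss then flattens. We show that, for Gaussian features, neither effect need matter. The level of the hierarchy required in the worst case is governed by the treewidth of the conditional independence graph of the features.

**Related Work and Contributions:** We review the results closest to ours and the ideas that we borrow.

**Computation:** Greedy and thresholding methods match the best $k$-sparse objective if the sparsity is inflated by a power of a restricted condition number (Shalev-Shwartz et al., 2010). The first power suffices (Axiotis and Sviridenko, 2021), and cannot be improved for general designs under a small-set expansion hypothesis (Lin et al., 2026). Das and Kempe (2008) give exact and approximate algorithms for least squares when the covariance is known and specially structured. Here only samples are available, and their Gram matrix is dense and typically singular.

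The use of separators to analyze local search is due to Mustafa and Ray (2010) and Chan and Har-Peled (2012). Grouping exchanges to respect a cardinality constraint appears in work on clustering (Cohen-Addad and Mathieu, 2015; Bandyapadhyay and Varadarajan, 2016). We use both ideas. The difficulty is that the logistic objective couples all features and is not a sum of local terms.

**Statistical Properties:** The closest work is Kelner et al. (2021). For a linear model with Gaussian features on a *known* graph of bounded treewidth, they obtain optimal estimation rates by orthogonalizing along a tree decomposition. They also show that treewidth characterizes the success of the preconditioned Lasso. We use a related orthogonalization, but only in the analysis, and we follow them in passing to graph minors for lower bounds. Their running time is polynomial in $w$, whereas ours has $w$ in the exponent. Kelner et al. (2023) treat other ill-conditioned designs when the covariance is known.

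For isotropic features, Matsumoto and Mazumdar (2025) give an efficient sparse logistic estimator at all signal strengths. It matches the lower bounds of Hsu and Mazumdar (2024) up to logarithmic factors. The anisotropy of the Gaussian logistic Hessian, which we use, is central to Chardon et al. (2024). The link between generalized linear models and least squares under Gaussian features goes back to Brillinger (1982).

**Our Contributions:**

- For Gaussian designs of treewidth $w$ and arbitrary labels, every local minimum of (1) at level $m=O(w/\epsilon)$ is within a factor $1+\epsilon$ of the best-subset trade-off between loss and sparsity, unless it nearly separates the data (Theorem 1).
- The same holds for (2), at any prescribed support size, with $m=O(w/\epsilon^2)$ (Theorem 2). The algorithm does not use the graph or the covariance.
- The level $w/\epsilon$ is optimal for (1) when $w\ge16$ and $\epsilon\le1/20$. Bounded treewidth is necessary for a fixed level to guarantee any constant factor on a family of graphs (Theorem 5).
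- Under a sparse logistic model, the output attains the rates previously known for isotropic features, with no eigenvalue condition (Theorem 6).

We consider the logistic loss without additional $\ell_1$ or $\ell_2$ penalties. Our universal constants are large, so the results describe how $m$ must scale and do not cover the choice $m=1$ used in practice.

### 1.1 Preliminaries and Notation

Let $n,p\ge2$ and $L=\log(np)$. The letters $C,c$ denote positive universal constants that may change from line to line. For $S\subseteq[p]$, let $\mathbb R^S$ be the space of vectors supported in $S$, and set
$$F(S)=\inf_{\beta\in\mathbb R^S}g(\beta),\qquad F_k=\min_{|S|\le k}F(S).$$
Thus $F_k$ is the optimal value of (2), and $0\le F\le\log2$.

A set $T$ is an *$m$-neighbor* of $S$ if $|T\setminus S|\le m$ and $|S\setminus T|\le m$. We call $S$ an *$m$-swap minimum* of (1) if
$$F(S)+\lambda_0|S|\le F(T)+\lambda_0|T|\quad\text{for every $m$-neighbor }T.$$
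All coefficients are refitted after a swap, as in the full swaps of Hazimeh and Mazumder (2020). The swap step of Dedieu et al. (2021) freezes the retained coefficients. The difference matters for ill-conditioned designs. If exactly one of two nearly identical features is in the model, a frozen move cannot give them large opposite weights, whatever $m$ is.

We write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $\|u\|_\Sigma^2=u^\top\Sigma u$. The *graph* of a symmetric matrix joins $i\ne j$ when entry $(i,j)$ is nonzero. A *tree decomposition* of a graph assigns a bag $V_t$ of vertices to each node $t$ of a tree. Every vertex and every edge must lie in some bag, and the bags containing a given vertex must form a subtree. The treewidth is at most $w$ if some decomposition has all bags of size at most $w+1$.

### 1.2 Examples of Designs Considered

**Assumption 1.** *The vectors $x_1,\dots,x_n$ are i.i.d. $N(0,\Sigma)$. There are $\kappa\ge1$ and a positive definite $\Sigma_0$ such that $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$ and the graph of $\Sigma_0^{-1}$ has treewidth at most $w$, where $w\ge1$.*

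The main case is $\kappa=1$. The parameter $\kappa$ measures departure from a graphical model, and places no limit on the conditioning of $\Sigma$.

| Design | $w$ | $\kappa$ |
|---|---|---|
| $\Sigma_{ij}=\varrho^{\lvert i-j\rvert}$, for any $\varrho\in(-1,1)$ | $1$ | $1$ |
| Random walk, or any Gaussian Markov tree | $1$ | $1$ |
| Vector autoregression with $d$ series and $q\ge1$ lags | $d(q+1)-1$ | $1$ |
| Stationary sequence with a continuous positive spectral density | independent of $p$ | any fixed $\kappa>1$ |

The first row contains the high-correlation design of Dedieu et al. (2021). For the last row, approximate the reciprocal of the density uniformly by a positive trigonometric polynomial, which gives an autoregressive $\Sigma_0$.

## 2 Local Combinatorial Search: Approximation Guarantees

For $\epsilon\in(0,1]$, define
$$\Gamma=(1+\epsilon)(2\kappa-1)^2,\qquad \mathcal E(s)=C_0\,\frac{sL}{\epsilon^2n},$$
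where $C_0$ is a universal constant fixed in Appendix A.3. When $\kappa=1$ we have $\Gamma=1+\epsilon$.

### 2.1 The Penalized Formulation

**Theorem 1.** *Under Assumption 1, there is an event $\Omega$, determined by the features and of probability at least $1-1/(np)$, on which the following holds for every label vector, every $\lambda_0\ge0$ and every $\epsilon\in(0,1]$. If $m\ge C\Gamma w/\epsilon$ and $S$ is an $m$-swap minimum of (1), then*
$$F(S)\le\max\{F(S'),\,\mathcal E(|S|)\}\quad\text{whenever}\quad|S\setminus S'|\ge\Gamma\,|S'\setminus S|.\tag{3}$$
*In particular, $F(S)\le\max\{F_k,\mathcal E(|S|)\}$ for every $k\le|S|/\Gamma$.*

The labels may be chosen after seeing the features. The required $m$ does not depend on $n$, $p$, the support size or the norm of the fitted vector. Above the floor $\mathcal E(|S|)$, the comparison has no additive error.

**Remark.** The theorem places $S$ near the best-subset frontier. It does not say that $S$ nearly minimizes (1) for the same $\lambda_0$, and that statement is false. Take $\Sigma=I$ and $y_i=\operatorname{sign}(\sum_jx_{ij})$. For fixed $|T|$, letting first $n$ and then $p$ tend to infinity gives $F(T)=\log2-(1+o(1))|T|/(\pi p)$. At $\lambda_0=1.01/(\pi p)$, the empty set is therefore an $m$-swap minimum with objective $\log2$, while the full support has objective $1.01/\pi$.

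### 2.2 The Cardinality Constrained Formulation

The penalized problem can skip support sizes. To obtain a prescribed size $s$, we search among supports of that size.

> **Algorithm 1: Swap Search with Refitting**
>
> - **Input:** support size $s\le p$, swap size $m$, tolerance $\tau\ge0$.
> - Start from any $S$ with $|S|=s$.
> - **While** some $m$-neighbor $T$ with $|T|=s$ has $F(T)<F(S)-\tau$, set $S\leftarrow T$.

**Theorem 2.** *Suppose Assumption 1 holds, $s\ge\Gamma k$ and $m\ge C\Gamma^2w/\epsilon^2$. On $\Omega$, for every label vector, the output of Algorithm 1 satisfies*
$$F(S)\le\max\{F_k,\,\mathcal E(s)\}+n\sqrt\tau.$$

With $\tau=n^{-4}$, the additive term is $1/n$. The algorithm then makes at most $n^4$ moves and examines at most $(p+1)^{2m}$ supports per move. For fixed $w,\kappa,\epsilon$, this is a polynomial number of convex logistic fits.

Theorem 2 can also be read as a lower bound on the MIP. On $\Omega$, if $F(S)-1/n$ exceeds $\mathcal E(s)$, then $F_k\ge F(S)-1/n$.

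### 2.3 Main Ingredients

The proofs, given in the appendix, combine two lemmas. The first splits an arbitrary change of model into *orthogonal* local moves, using few extra features.

**Lemma 3.** *Let $\Sigma_0$ be as in Assumption 1, and let $W\ge w+1$ be an integer. Let $\beta\in\mathbb R^S$ and $\theta\in\mathbb R^{S'}$, where $N=|S\triangle S'|>W$. Then $\theta-\beta=\sum_{\ell=1}^Mv_\ell$ for some pairwise $\Sigma_0$-orthogonal vectors, with $M\le8N/W$. Moreover, there are sets $A_\ell\subseteq S^c$ and disjoint sets $B_\ell\subseteq S$ such that:*

1. *$v_\ell\in\mathbb R^{S\cup A_\ell}$. On $B_\ell$, we have $v_\ell=-\beta$ and all other $v_{\ell'}$ vanish.*
2. *$|A_\ell|\le3W$ and $|B_\ell|\le W$.*
3. *$\sum_\ell|A_\ell|\le|S'\setminus S|+16(w+1)N/W$ and $\sum_\ell|B_\ell|\ge|S\setminus S'|-2(w+1)N/W$.*

For a quadratic with Hessian $\Sigma_0$, the gains of these moves add exactly. The logistic loss is far from quadratic, but the second lemma supplies a quadratic model that is good enough. The model bounds the loss from above, and nearly the same model detects every better support.

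**Lemma 4.** *On $\Omega$, let $\eta=\epsilon/30$, $|S|=s\ge1$ and $|S'|\le s$. Suppose that*
$$\delta=F(S)-\max\{F(S'),\mathcal E(s)\}>0.$$
*Then $F(S)$ is attained at some $\beta$. With $\gamma=\nabla g(\beta)$, there are $a>0$ and $\theta\in\mathbb R^{S'}$ such that*
$$g(\beta+u)\le g(\beta)+\gamma^\top u+\tfrac{(1+\eta)a}{2}\|u\|_\Sigma^2\quad\text{whenever }|S\cup\operatorname{Supp}(u)|\le2s,\tag{4}$$
$$\gamma^\top(\theta-\beta)+\tfrac{(1-\eta)a}{2}\|\theta-\beta\|_\Sigma^2\le-s(\delta/n)^2.\tag{5}$$

The vector $\theta$ is a rescaling of a good fit on $S'$. Rescaling does not change the support, and it removes the radial direction, in which the logistic Hessian is smallest.

## 3 Limits of Local Search

Call a covariance matrix *$(m,\Gamma')$-bad* if there are $\beta^*$, $s$, $\lambda_0>0$ and $\Delta>0$ with the following property. Draw Gaussian features with this covariance, and labels from the logistic model with parameter $\beta^*$. Then, with probability tending to one as $n\to\infty$, some $m$-swap minimum $S$ of (1) has
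$$|S|=s\quad\text{and}\quad F(S)\ge F_{\lfloor s/\Gamma'\rfloor}+\Delta.$$
Such an $S$ is also a fixed point of Algorithm 1, and for large $n$ its loss exceeds $\mathcal E(s)$.

**Theorem 5.**

1. *Let $w\ge16$, $0<\epsilon\le1/20$ and $1\le m\le w/(70\epsilon)$. There is an $(m,1+\epsilon)$-bad covariance whose inverse has a graph of treewidth at most $w$.*
2. *For all $m\ge1$ and $\Gamma'\ge1$ there is $w_0$ such that every graph $G$ of treewidth at least $w_0$ admits an $(m,\Gamma')$-bad covariance whose inverse has its graph contained in $G$.*

Theorems 1 and 5 give a dichotomy for Gaussian graphical models on a family of graphs. If the family has bounded treewidth, every factor $1+\epsilon$ is reached at a fixed level of the hierarchy. Otherwise no fixed level guarantees any constant factor. These lower bounds concern swap search, and make no claim about other algorithms.

## 4 Statistical Properties: Error Bounds

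### 4.1 Assumptions

**Assumption 2.** *The pairs $(x_i,y_i)$ are i.i.d., with $\mathbb P(y_i=1\mid x_i)=(1+e^{-x_i^\top\beta^*})^{-1}$ and $1\le\|\beta^*\|_0\le k$. We write $R=\|\beta^*\|_\Sigma$. We also allow noiseless labels $y_i=\operatorname{sign}(x_i^\top\beta^*)$, and then set $R=\infty$.*

Let $\vartheta(\hat\beta)$ be the angle between $\hat\beta$ and $\beta^*$ in the $\Sigma$ inner product, with $\vartheta(0)=\pi/2$. The classifier $\hat\beta$ disagrees with the Bayes rule on a new point with probability $\vartheta(\hat\beta)/\pi$.

### 4.2 Main Result

**Theorem 6.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with $s=\lceil\Gamma k\rceil\le p$, $\tau=n^{-4}$ and $m$ as in Theorem 2. Let $S$ be its output, and let $\hat\beta\in\mathbb R^S$ satisfy $g(\hat\beta)\le F(S)+1/n$. Put $\xi=sL/(\epsilon^2n)$ and $\rho=\max\{1,R\}$. With probability at least $1-4/(np)$,*
$$\vartheta(\hat\beta)\le C\Big(\frac{\sqrt{\rho\,\xi}}{R}+\xi\Big),$$
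*where the first term is zero if $R=\infty$. If $\rho\xi\le c$, then also $\|\hat\beta-\beta^*\|_\Sigma^2\le C\rho^3\xi$.*

For fixed $\epsilon$ and $\kappa$, the sample size sufficient for angular error $\vartheta$ is of order $k\log(np)$ times
$$\frac1{R^2\vartheta^2}\quad(R\le1),\qquad\frac1{R\vartheta^2}\quad(1\le R\le1/\vartheta),\qquad\frac1\vartheta\quad(R\ge1/\vartheta).$$
Up to logarithmic factors, these are the lower bounds of Hsu and Mazumdar (2024) in dimension $k$, which apply even when the support is known. Neither the spectrum of $\Sigma_0$ nor $w$ enters the error bound. The treewidth affects only the running time.

## 5 Conclusion

For Gaussian features of bounded treewidth, swap search with refitting approaches the best-subset frontier at a rate independent of dimension, correlation and signal strength, down to the loss floor $\mathcal E(s)$. Bounded treewidth is also the exact condition on a family of graphs for such a guarantee.

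Two questions remain open. For the constrained problem, our upper and lower bounds on $m$ differ by a factor $1/\epsilon$. Also, Lemma 4 uses rotational symmetry and a label-free Hessian, so non-Gaussian features and the hinge loss need a different argument.

## Appendix A. Proofs and Technical Details

### A.1 Proof of Lemma 3

Orthogonality and projections in this proof refer to $\Sigma_0$. Let $P_Z$ be the projection onto $\mathbb R^Z$. We use the global Markov property of Gaussian graphical models (Lauritzen, 1996) in the following form:

> If $Z$ separates $I$ from $J$ in the graph of $\Sigma_0^{-1}$, then $u-P_Zu$ is orthogonal to $\mathbb R^{J\cup Z}$ for every $u\in\mathbb R^{I\cup Z}$.

**Step 1: Cutting the tree.** Put $b=w+1$. Take a rooted tree decomposition with bags of size at most $b$ and at most two children per node. Assign each element of $S\triangle S'$ to one node whose bag contains it.

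While the remaining tree carries more than $W$ assigned elements, mark a deepest node whose remaining subtree carries more than $W$, and remove that subtree. This marks between $1$ and $N/W$ nodes. Close the marked set under least common ancestors, which gives $\mu\le2N/W$ marked nodes.

Now delete the marked nodes from the original tree. At most $2\mu+1\le3\mu$ components remain, each carrying at most $W$ assigned elements. Each component is adjacent to at most one marked node above it. It is also adjacent to at most one below it, since the least common ancestor of two such nodes would lie in the component.

Let $Z$ be the union of the marked bags. Each vertex outside $Z$ occurs in the bags of exactly one component $D$, and this partitions $[p]\setminus Z$ into sets $I_D$. Let $Z_D$ be the union of the marked bags adjacent to $D$. Then $|Z_D|\le2b$, the set $Z_D$ separates $I_D$ from all other vertices, and $|I_D\cap(S\triangle S')|\le W$.

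**Step 2: Interior moves.** Let $v=\theta-\beta$, and let $v_{I_D}$ be its restriction to $I_D$. Define
$$v_D=v_{I_D}-P_{Z_D}v_{I_D},\qquad A_D=\big((S'\cap I_D)\cup Z_D\big)\setminus S,\qquad B_D=(S\setminus S')\cap I_D.$$
The vector $v_D$ is supported in $I_D\cup Z_D$. By the Markov property, it is orthogonal to every vector that vanishes on $I_D$. Hence the $v_D$ are orthogonal to one another and to $\mathbb R^Z$. Moreover $v_D\in\mathbb R^{S\cup A_D}$, and $v_D=v=-\beta$ on $B_D$. The remainder $v-\sum_Dv_D$ lies in $\mathbb R^Z$.

**Step 3: Separator moves.** List the marked nodes as $t_1,\dots,t_\mu$, with ancestors first. Let $Z_i=V_{t_1}\cup\dots\cup V_{t_i}$ and $Z_0=\emptyset$. Let $E_i$ be the orthogonal complement of $\mathbb R^{Z_{i-1}}$ in $\mathbb R^{Z_i}$. Then $\mathbb R^Z$ is the orthogonal sum of the $E_i$.

For $i\ge2$, let $t_i^-$ be the nearest marked proper ancestor of $t_i$. The tree path from $t_i$ to any earlier marked node passes through their least common ancestor, which is marked, and hence through $t_i^-$. Therefore $V_{t_i^-}$ separates the rest of $V_{t_i}$ from the rest of $Z_{i-1}$. The Markov property gives $P_{Z_{i-1}}u=P_{V_{t_i^-}}u$ for $u\in\mathbb R^{V_{t_i}}$, so
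$$E_i\subseteq\mathbb R^{V_{t_i}\cup V_{t_i^-}}.$$
This also holds for $i=1$ if we set $V_{t_1^-}=\emptyset$. Split the remainder along the $E_i$, and give the $i$th piece the sets $A_i=(V_{t_i}\cup V_{t_i^-})\setminus S$ and $B_i=\emptyset$.

**Step 4: Counting.** There are $M\le4\mu\le8N/W$ pieces. Part 1 holds by construction, and Part 2 follows from $W+2b\le3W$. Finally,
$$\sum_\ell|A_\ell|\le|S'\setminus S|+2bM,\qquad\sum_\ell|B_\ell|\ge|S\setminus S'|-b\mu,$$
which gives Part 3. ∎

### A.2 A Useful Proposition

Let $\psi(t)=\log(2\cosh(t/2))$, so that
$$g(\beta)=\frac1n\sum_i\Big(\psi(x_i^\top\beta)-\tfrac12y_ix_i^\top\beta\Big).$$
We have $|\psi'|\le1/2$, $|\psi'''|\le1$ and $0<\psi''(t)\le\min\{1/4,e^{-|t|}\}$, and $\psi''$ decreases in $|t|$. The function
$$\chi(t)=\psi(t)-t\psi'(t)=\log(1+e^{-|t|})+\frac{|t|}{1+e^{|t|}}$$
is $1$-Lipschitz and satisfies $0\le\chi(t)\le\min\{1,2e^{-|t|/2}\}$.

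Neither $\nabla^2g(\beta)$ nor $g(\beta)-\nabla g(\beta)^\top\beta=\frac1n\sum_i\chi(x_i^\top\beta)$ depends on the labels. Put $H(\beta)=\mathbb E\nabla^2g(\beta)$.

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) in this form. If $Y_1,\dots,Y_n$ are i.i.d. and $\mathbb E|Y_1|^j\le C^jj!/\rho$ for all $j\ge2$, then with probability at least $1-2e^{-z}$,
$$\Big|\frac1n\sum_iY_i-\mathbb EY_1\Big|\le C'\Big(\sqrt{\frac z{n\rho}}+\frac zn\Big).\tag{6}$$

**Proposition 7.** *There are a universal $C_1\ge1$ and an event $\Omega$ of probability at least $1-1/(np)$ on which the following holds. For every nonempty $U\subseteq[p]$, every $\rho\ge1$ with $\rho|U|L\le n$, and all $\beta,u\in\mathbb R^U$,*
$$\big|u^\top(\nabla^2g(\beta)-H(\beta))u\big|\le C_1\sqrt{\rho|U|L/n}\;u^\top H(\beta)u\quad\text{if }\|\beta\|_\Sigma\le\rho,\tag{7}$$
$$g(\beta)-\nabla g(\beta)^\top\beta\le C_1/\rho\quad\text{if }\|\beta\|_\Sigma=\rho.\tag{8}$$

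*Proof.* Fix $U$ with $d=|U|\le n/L$. Choose coordinates on $\mathbb R^U$ in which the features are standard Gaussian.

**Step 1: One vector.** Let $\beta=re$, where $e$ is a unit vector and $0\le r\le n$, and put $\rho_\beta=\max\{1,r\}$. For $u=\alpha e+u_\perp$ with $u_\perp\perp e$, define
$$\nu_\beta(u)^2=\alpha^2/\rho_\beta^2+\|u_\perp\|^2.$$
Then $x^\top\beta=rZ$ and $x^\top u=\alpha Z+\|u_\perp\|Z'$, with $Z,Z'$ independent standard Gaussians. Let $\mathcal G$ be the event $\{1/2\le\rho_\beta|Z|\le1,\ |Z'|\le1\}$. By symmetry the cross term vanishes, so
$$\mathbb E\big[\mathbf 1_{\mathcal G}(x^\top u)^2\big]\ge c\,\nu_\beta(u)^2/\rho_\beta.\tag{9}$$
On $\mathcal G$ we have $\psi''(rZ)\ge\psi''(1)$. Hence $u^\top H(\beta)u\ge c\nu_\beta(u)^2/\rho_\beta$, and in particular $H(\beta)\succeq cn^{-3}I$.

Suppose $\nu_\beta(u)=1$, and let $Y=\psi''(rZ)(x^\top u)^2$. By Cauchy–Schwarz, $Y\le\psi''(rZ)(\rho_\beta^2Z^2+Z'^2)$. If $r\le1$, this is at most $Z^2+Z'^2$. If $r>1$, the bound $t^2e^{-|t|/2}\le3$ gives
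$$Y^j\le e^{-r|Z|/2}(3+Z'^2)^j,\qquad\text{and}\qquad\mathbb Ee^{-r|Z|/2}\le2/r.$$
In both cases $\mathbb EY^j\le C^jj!/\rho_\beta$. Likewise $\mathbb E\chi(rZ)^j\le4/\rho_\beta$ for $j\ge1$. So (6) applies to both variables.

**Step 2: A net.** Take an $n^{-5}$-net of the ball of radius $n$ that contains $0$ and has at most $(3n^6)^d$ points. For each point $\beta$ of it, take a $1/4$-net of the $\nu_\beta$-unit sphere with at most $9^d$ points. The norm of a symmetric form is at most twice its largest absolute value on such a net.

Apply (6) with $z=CdL$, and take a union bound over the nets, over $U$ and over $d$. This defines $\Omega$. On $\Omega$, every net point with $\rho_\beta dL\le2n$ satisfies
$$\big|u^\top(\nabla^2g(\beta)-H(\beta))u\big|\le C\sqrt{\frac{dL}{n\rho_\beta}}\,\nu_\beta(u)^2\le C\sqrt{\frac{\rho_\beta dL}{n}}\,u^\top H(\beta)u,$$
and $\frac1n\sum_i\chi(x_i^\top\beta)\le C/\rho_\beta$.

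**Step 3: All vectors.** The bound at $\beta=0$ gives $\frac1n\sum_ix_ix_i^\top\preceq CI$, and hence $\max_i\|x_i\|\le C\sqrt n$. Moving $\beta$ by $n^{-5}$ therefore changes $\nabla^2g$, $H$ and the average of $\chi$ by at most $Cn^{-9/2}$. Since $H\succeq cn^{-3}I$ and $\rho\le n$, these changes are absorbed into $C_1$. ∎

### A.3 Proof of Lemma 4

Norms and inner products in this proof refer to $\Sigma$. Set
$$\rho_0=\frac{\eta^2n}{90C_1^2sL},\qquad C_0=81000\,C_1^3,$$
so that $\mathcal E(s)=C_1/\rho_0$. Since $\mathcal E(s)<F(S)<1$, we have $\rho_0\ge1$. By (7), on any support of size at most $2s$,
$$(1-\eta)H\preceq\nabla^2g\preceq(1+\eta)H\quad\text{throughout the ball of radius }45\rho_0.\tag{10}$$

**Step 1: Bounded fits.** Let $\theta$ be $s$-sparse with $\|\theta\|>\rho_0$, and put $\theta_0=\rho_0\theta/\|\theta\|$. If $\nabla g(\theta_0)^\top\theta_0\ge0$, convexity gives $g(\theta_0)\le g(\theta)$. Otherwise (8) gives $g(\theta_0)\le\mathcal E(s)$. Hence, for $|T|\le s$,
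$$\min\{g(\theta):\theta\in\mathbb R^T,\ \|\theta\|\le\rho_0\}\le\max\{F(T),\mathcal E(s)\}.$$
Taking $T=S$ shows that $F(S)$ is attained at some $\beta$ with $r=\|\beta\|\le\rho_0$. In particular $\gamma^\top\beta=0$.

Taking $T=S'$ gives $\beta'\in\mathbb R^{S'}$ with $\|\beta'\|\le\rho_0$ and $g(\beta')\le g(\beta)-\delta$. This vector is nonzero, because $g(0)\ge g(\beta)$. Write $\beta'=r'e'$ with $\|e'\|=1$ and $r'>0$.

**Step 2: The population remainder.** For a standard Gaussian $Z$, let $\Psi(t)=\mathbb E\psi(tZ)$ and $a(t)=\mathbb E\psi''(tZ)$. Gaussian integration by parts gives $\Psi'(t)=ta(t)$. The function $\Psi$ is convex, and $a(t)$ decreases for $t\ge0$. We choose $a=a(r)$. Restricting the expectation to $|Z|\le1/\rho_0$ shows that $1/(11\rho_0)\le a\le1/4$.

The matrix $H(\theta)$ is the Hessian of $\theta\mapsto\Psi(\|\theta\|)$. The first-order Taylor remainder of this function at $\beta$ is
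$$D(\theta)=\Psi(\|\theta\|)-\Psi(r)-a\langle\beta,\theta-\beta\rangle.$$
Let $\widehat D(\theta)=g(\theta)-g(\beta)-\gamma^\top(\theta-\beta)$. Integrating (10) along a segment gives
$$(1-\eta)D(\theta)\le\widehat D(\theta)\le(1+\eta)D(\theta)\tag{11}$$
whenever $\|\theta\|\le45\rho_0$ and $|S\cup\operatorname{Supp}(\theta)|\le2s$.

**Step 3: Proof of (4).** Since $a(\cdot)$ decreases, $\Psi(t)-\Psi(r)\le a(t^2-r^2)/2$ for every $t\ge0$. This is a population analogue of the bound of Jaakkola and Jordan (2000). It gives $D(\beta+u)\le a\|u\|^2/2$, so (11) proves (4) for $\|u\|\le44\rho_0$.

For larger $u$, use $|\psi'|\le1/2$ and then (10) at the origin:
$$\widehat D(\beta+u)\le\frac1n\sum_i|x_i^\top u|\le2\|u\|\le\frac a2\|u\|^2.$$

**Step 4: Proof of (5).** Convexity gives $\Psi(r')-\Psi(r)\ge ar(r'-r)$, so $D(\beta')\ge ar'(r-\langle\beta,e'\rangle)$. Insert this and (11) into $g(\beta')-g(\beta)\le-\delta$, and divide by $r'\le\rho_0$:
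$$\zeta:=\gamma^\top e'+(1-\eta)a\big(r-\langle\beta,e'\rangle\big)\le-\delta/\rho_0.$$
For $\theta=te'$ we have $\frac12\|\theta-\beta\|^2=\frac12(t-r)^2+t(r-\langle\beta,e'\rangle)$. The left side of (5) therefore equals
$$t\zeta+\tfrac{(1-\eta)a}2(t-r)^2.$$
At $t=r+\delta/\rho_0$, this is at most $-\delta^2/(2\rho_0^2)$. Since $\rho_0\le n/(2s)$, inequality (5) follows. ∎

### A.4 Proof of Theorem 1

Let $W=\lceil144\Gamma(w+1)/\epsilon\rceil$, and assume $m\ge3W$. Suppose (3) fails for some $S'$, and define $s$ and $\delta>0$ as in Lemma 4. Note that $|S'|\le s$. If $N=|S\triangle S'|\le m$, then $S'$ is an improving neighbor, which is impossible. Hence $N>W$.

**Step 1: Full and damped moves.** Take $\beta,\gamma,a,\theta$ from Lemma 4, and split $\theta-\beta$ by Lemma 3. Define
$$K=\kappa\,\frac{1+\eta}{1-\eta},\qquad\omega=\frac1{(2K-1)^2},\qquad Q(u)=\gamma^\top u+\frac{(1+\eta)\kappa a}2\|u\|_{\Sigma_0}^2.$$
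Direct expansion shows that, for every $u$,
$$\omega Q(u)+(1-\omega)Q\Big(\frac u{2K}\Big)=\frac1{2K-1}\Big(\gamma^\top u+\frac{(1-\eta)a}2\|u\|_{\Sigma_0}^2\Big).$$
Sum this over $u=v_\ell$. Orthogonality, $\Sigma_0\preceq\Sigma$ and (5) give
$$\sum_\ell\Big[\omega Q(v_\ell)+(1-\omega)Q\Big(\frac{v_\ell}{2K}\Big)\Big]\le-\frac{s\,(\delta/n)^2}{2K-1}.\tag{12}$$

**Step 2: Counting features.** We have $2K-1\le(2\kappa-1)(1+\epsilon/7)$. Hence $\omega\Gamma\ge(1+\epsilon)/(1+\epsilon/3)\ge1+\epsilon/2$. The condition in (3) implies $|S\setminus S'|\ge N/2$, and so
$$\omega|S\setminus S'|-|S'\setminus S|\ge\frac{\omega\Gamma-1}{\Gamma}\,|S\setminus S'|\ge\frac{\epsilon N}{4\Gamma}.$$
By Part 3 of Lemma 3 and the choice of $W$,
$$\sum_\ell\big(|A_\ell|-\omega|B_\ell|\big)\le-\frac{\epsilon N}{4\Gamma}+\frac{18(w+1)N}W\le-\frac{\epsilon N}{8\Gamma}.\tag{13}$$
In particular $\sum_\ell|A_\ell|\le s$. Thus (4) and $\Sigma\preceq\kappa\Sigma_0$ give
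$$g(\beta+u)\le F(S)+Q(u)\quad\text{for every }u\in\operatorname{span}\{v_\ell\}.\tag{14}$$

**Step 3: Local optimality.** The vector $\beta+v_\ell$ is supported in $(S\cup A_\ell)\setminus B_\ell$, and $\beta+v_\ell/(2K)$ is supported in $S\cup A_\ell$. Both sets are $m$-neighbors of $S$. By (14) and local optimality,
$$Q(v_\ell)+\lambda_0(|A_\ell|-|B_\ell|)\ge0,\qquad Q\Big(\frac{v_\ell}{2K}\Big)+\lambda_0|A_\ell|\ge0.$$
Adding these with weights $\omega$ and $1-\omega$, and summing over $\ell$, contradicts (12) and (13). This proves (3).

The last assertion follows because $|S|\ge\Gamma|S'|$ implies $|S\setminus S'|\ge\Gamma|S'\setminus S|$. ∎

### A.5 Proof of Theorem 2

Keep $W$ as above, let $J=\lceil1024\Gamma/\epsilon\rceil$, and assume $m\ge6JW$. Let $S'$ attain $F_k$, and suppose $\delta=F(S)-\max\{F_k,\mathcal E(s)\}>0$.

It suffices to find an $m$-neighbor $T$ with $|T|\le s$ and $F(T)\le F(S)-(\delta/n)^2$. Indeed, adding back elements of $S$ brings its size to $s$ without increasing $F$, and the stopping rule then gives $(\delta/n)^2\le\tau$.

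If $N=|S\triangle S'|\le m$, take $T=S'$. Otherwise (12)–(14) hold, since their derivation did not use local optimality.

**Step 1: Rounding.** Replace the common weight $\omega$ by weights $\omega_\ell\in[0,1]$, and minimize the left side of (12) subject to the final bound in (13). This linear program has an optimal vertex with at most one fractional coordinate. Round that coordinate in a direction that does not increase the objective. The left side of (13) increases by at most $W\le\epsilon N/(16\Gamma)$.

Each piece is now either a full move $u_\ell=v_\ell$, with size change $\sigma_\ell=|A_\ell|-|B_\ell|$, or a damped move $u_\ell=v_\ell/(2K)$, with $\sigma_\ell=|A_\ell|$. We have $\sigma_\ell\in[-W,3W]$ and
$$\sum_\ell Q(u_\ell)\le-\frac{s\,(\delta/n)^2}{2K-1},\qquad\bar\sigma:=\frac1M\sum_\ell\sigma_\ell\le-\frac{\epsilon N}{16\Gamma M}\le-\frac{\epsilon W}{128\Gamma}.$$

**Step 2: Grouping.** The numbers $\sigma_\ell-\bar\sigma$ sum to zero and have absolute value at most $4W$. Order them by choosing a nonpositive term whenever the current sum is nonnegative, and a positive term otherwise. All partial sums then lie in $[-4W,4W]$.

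Cut the list into consecutive groups of between $J$ and $2J$ moves. Each group has total size change at most $J\bar\sigma+8W\le0$. If $M<J$, use a single group, whose total size change is negative.

**Step 3: An improving group.** By Part 1 of Lemma 3, adding all moves of a group to $\beta$ gives a vector supported in a $6JW$-neighbor of size at most $s$. By orthogonality, $Q$ is additive over the moves. There are at most $M$ groups, so by (14) one of them lowers the loss by at least
$$\frac{s\,(\delta/n)^2}{(2K-1)M}\ge(\delta/n)^2.$$
Here we used $2K-1\le\Gamma$ and $M\le16s/W$. ∎

### A.6 Proof of Theorem 5

We encode a shortest path problem in which a long path cannot be shortened locally.

**Step 1: Two plane graphs.** Start from the grid with vertices $(i,j)$, $0\le i\le\Lambda$, $0\le j\le h$, and add all diagonals from $(i,j)$ to $(i+1,j+1)$. A *crossing* is a simple path from $(0,0)$ to $(\Lambda,0)$. Let $B$ be the crossing along the bottom row.

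- For Part 1, let $h=\lfloor(w-2)/7\rfloor$ and $q=\lfloor1/(2\epsilon)\rfloor$, and let $\Lambda$ be a large multiple of $q$. Add *express edges* from $(qi,h)$ to $(qi+2,h)$ for $0\le i<\Lambda/q$. There is a crossing $A$ of length at most $2h+\Lambda(1-1/q)\le\Lambda/(1+\epsilon)$. Note that $(h-1)(q-2)\ge\frac w{22}\cdot\frac1{3\epsilon}>m$.
- For Part 2, let $h=m+1$ and $\Lambda>\Gamma'(2h+2)$. Add one vertex adjacent to the whole top row. There is a crossing $A$ of length $2h+2<\Lambda/\Gamma'$.

In both cases, every bounded face is a triangle.

*Claim: a crossing $P\ne B$ with at most $m$ edges outside $B$ has more than $\Lambda$ edges.*

In Part 2, such a crossing cannot reach the top row. In either part, let it have $d$ downward steps and $f$ express edges. A downward step does not increase the first coordinate, an express edge increases it by at most two, and any other step by at most one. Hence $|P|\ge\Lambda+d-f$.

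If $f=0$, the claim follows from $d\ge1$. Otherwise, suppose that $z$ of the $f-1$ segments between consecutive express edges touch the bottom row. Then $d\ge h(z+1)$. Each of the other segments has at least $q-2$ edges outside $B$, so $f\le z+1+m/(q-2)$. Thus $d-f\ge h-1-m/(q-2)>0$, proving the claim.

**Step 2: The covariance.** Orient the edges and take one feature per edge. Let $\partial$ be the signed incidence matrix of bounded faces against edges. Its row space is the space of circulations. Put $\Theta_t=I+t\,\partial^\top\partial$.

The graph $\mathcal H$ of $\Theta_t$ joins edges that share a triangle, so it is planar. In Part 1, the sets of edges lying within three consecutive columns form a tree decomposition of $\mathcal H$. Its bags have size at most $7h+3\le w+1$.

As $t\to\infty$, the covariance $\Theta_t^{-1}$ decreases to the projection whose kernel is the space of circulations. Let $\beta^*$ be the unit flow along $A$. In the limiting seminorm, $\beta^*$ has distance zero from $\mathbb R^T$ exactly when $T$ supports a unit flow between the two corners, that is, when $T$ contains a crossing. The distances at finite $t$ converge to the limiting ones, since a decreasing limit commutes with an infimum.

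**Step 3: Passing to $G$ in Part 2.** For each planar graph $\mathcal H$, every graph of sufficiently large treewidth has $\mathcal H$ as a minor (Robertson and Seymour, 1986). So $G$ contains disjoint connected branch sets, one per vertex of $\mathcal H$, which are joined by an edge whenever the corresponding vertices are adjacent.

Choose a symmetric matrix $\widetilde\Theta$ with graph contained in $G$ as follows. Place each diagonal entry of $\Theta_t$ on one vertex of the corresponding branch set, and each off-diagonal entry on one joining edge. Use the identity on vertices outside the branch sets.

Let $\mathcal L$ be the Laplacian of the edges inside branch sets. Since $\widetilde\Theta$ is positive definite on $\ker\mathcal L$, the matrix $\widetilde\Theta+t'\mathcal L$ is positive definite for large $t'$. As $t'\to\infty$, its inverse decreases to the covariance in which each branch set consists of identical copies of one feature from Step 2, and the remaining features are independent. We put each coefficient of $\beta^*$ on one copy. In Part 1, each feature is its own only copy.

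Let $\mathcal B$ be the family of supports consisting of exactly one copy of each edge of $B$. Its members have limiting distance zero from $\beta^*$. By the claim, any $m$-neighbor $T\notin\mathcal B$ of a member of $\mathcal B$, with $|T|\le\Lambda$, has positive limiting distance.

**Step 4: The logistic problem.** Rescale $\beta^*$ so that $\|\beta^*\|_\Sigma=1$. The population loss has zero gradient at $\beta^*$, so in the notation of A.3 it equals $\Psi(\|\theta\|_\Sigma)-a(1)\langle\beta^*,\theta\rangle_\Sigma$. Its minimum over $\mathbb R^T$ is
$$F_\infty(T)=\min_{r\ge0}\Big\{\Psi(r)-a(1)\,r\sqrt{1-\operatorname{dist}_\Sigma(\beta^*,\mathbb R^T)^2}\Big\}.$$
This is a fixed, continuous, strictly increasing function of the distance. Let $\phi$ be its value at distance zero, which is attained on the support of $\beta^*$. No member of $\mathcal B$ contains that support.

By Step 3, we can choose $\lambda_0>0$ small, and then $t,t'$ large, so that
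$$\phi<F_\infty(S)<\phi+\lambda_0\quad(S\in\mathcal B),\qquad F_\infty(T)>\phi+(m+1)\lambda_0$$
for all neighbors $T$ described there. Every larger support has $F_\infty\ge\phi$ and pays at least $\lambda_0$ more in penalty.

By convexity and the law of large numbers, $F(T)\to F_\infty(T)$ in probability for each of the finitely many supports. With probability tending to one, the minimizer of $F$ over $\mathcal B$ is therefore an $m$-swap minimum. It has size $\Lambda$, and its loss exceeds $F_{|A|}$ by a fixed positive amount. ∎

### A.7 Proof of Theorem 6

For noiseless labels, $F_k=0$, and we read $g(\beta^*)$ as zero. In all cases, Theorem 2 gives, on $\Omega$,
$$g(\hat\beta)\le g(\beta^*)+C\xi.\tag{15}$$

**Step 1: Noise bounds for $R<\infty$.** Write $t_i=x_i^\top\beta^*=RZ_i$, $\ell_i=\log(1+e^{-y_it_i})$ and $r_i=y_i/(1+e^{y_it_i})$. Then
$$\nabla g(\beta^*)=-\frac1n\sum_ir_ix_i,\qquad\mathbb E[r_i\mid t_i]=0,\qquad r_i^2\le\ell_i.$$
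The label disagrees with the sign of $t_i$ with conditional probability at most $e^{-|t_i|}$. Hence, for $j\ge1$,
$$\mathbb E[\ell_i^j\mid t_i]\le2e^{-|t_i|}(1+|t_i|)^j,\qquad\mathbb E[|r_i|^j\mid t_i]\le2e^{-|t_i|}.$$
If $R\ge1$, the density of $t_i$ is at most $1/R$. If $R<1$, we use $|r_i|\le1$ and $\ell_i\le1+|Z_i|$. In both cases, the $j$th absolute moments of $\ell_i$ and $\rho r_iZ_i$ are at most $C^jj!/\rho$. By (6), with probability at least $1-1/(np)$,
$$g(\beta^*)\le C(1/\rho+\xi),\qquad\Big|\frac1n\sum_i\rho r_iZ_i\Big|\le C\big(\sqrt{\xi/\rho}+\xi\big).\tag{16}$$

Fix $U\supseteq\operatorname{Supp}(\beta^*)$ with $|U|\le2s$, and condition on all $(t_i,y_i)$. On the $\Sigma$-orthogonal complement of $\beta^*$ in $\mathbb R^U$, the functional $\nabla g(\beta^*)$ is a centered isotropic Gaussian with variance $\sum_ir_i^2/n^2\le g(\beta^*)/n$. A chi-square bound and a union bound over $U$ give, with probability at least $1-1/(np)$,
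$$|\nabla g(\beta^*)^\top u_\perp|\le C\sqrt{\xi\,g(\beta^*)}\,\|u_\perp\|_\Sigma\tag{17}$$
for all such $U$ and $u_\perp$.

**Step 2: The case $\rho\xi\le c$.** Let $u=\hat\beta-\beta^*$ and $\nu=\nu_{\beta^*}(u)$, in the notation of A.2. If $\nu>1/2$, shrink $u$ until $\nu=1/2$. By convexity, (15) still holds for $\beta^*+u$.

The segment from $\beta^*$ to $\beta^*+u$ lies in the ball of radius $2\rho$. For small $c$, inequality (7) gives $\nabla^2g\succeq H/2$ there. On the event $\mathcal G$ of A.2, every point $\theta$ of the segment has $|x^\top\theta|\le2$. So (9) gives $u^\top H(\theta)u\ge c'\nu^2/\rho$. Combining Taylor's formula with (15)–(17),
$$\frac{c'\nu^2}{4\rho}\le C\xi+C\sqrt{\xi/\rho}\;\nu.$$
Hence $\nu\le C\sqrt{\rho\xi}$. For small $c$ this is less than $1/2$, so no shrinking took place.

It follows that $\|u\|_\Sigma^2\le\rho^2\nu^2\le C\rho^3\xi$. If $R\ge1$, the component of $\hat\beta$ along $\beta^*$ is at least $R/2$, so $\vartheta(\hat\beta)\le2\nu/R$. If $R<1$, then $\|u\|_\Sigma=\nu$ and $\vartheta(\hat\beta)\le\pi\nu/R$.

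**Step 3: The case $\rho\xi>c$, including $R=\infty$.** By (15) and (16), both $g(\beta^*)$ and $g(\hat\beta)$ are at most $C\xi$. Each misclassified sample has loss at least $\log2$. So the two classifiers disagree on at most a fraction $C\xi$ of the sample.

We apply the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, it implies that, with probability at least $1-1/(np)$, every set $E$ in the class satisfies
$$\mathbb P(E)\le2\,\mathbb P_n(E)+\frac{4\log\big(4np\,\Pi(2n)\big)}n,$$
where $\mathbb P_n$ is the empirical measure. For the sets on which an $s$-sparse linear classifier disagrees with $\beta^*$, Sauer's lemma gives $\Pi(2n)\le p^s(2n+1)^s$. Therefore $\vartheta(\hat\beta)\le C\xi$.

The four events used have total failure probability at most $4/(np)$. ∎

## References

K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 22(122), 2021.

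S. Bandyapadhyay and K. Varadarajan. On variants of $k$-means clustering. *SoCG*, 2016.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.

T. Chan and S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry*, 48, 2012.

H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv preprint, 2024.

V. Cohen-Addad and C. Mathieu. Effectiveness of local search for geometric optimization. *SoCG*, 2015.

A. Das and D. Kempe. Algorithms for subset selection in linear regression. *STOC*, 2008.

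A. Dedieu, H. Hazimeh and R. Mazumder. Learning sparse classifiers: continuous and mixed integer optimization perspectives. *JMLR*, 22, 2021. arXiv:2001.06471.

H. Hazimeh and R. Mazumder. Fast best subset selection: coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68, 2020.

D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*, 2024.

T. Jaakkola and M. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10, 2000.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021. arXiv:2106.09207.

J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

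N. Matsumoto and A. Mazumdar. Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393, 2025.

N. Mustafa and S. Ray. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44, 2010.

N. Robertson and P. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.

S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.
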